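# GNNQ beyond Trees: A Tight Layer Bound for Unions of Conjunctive Queries over Incomplete Knowledge Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The GNNQ approach of Pflueger, Tena Cucala, and Kostylev answers a fixed query over an incomplete knowledge graph (KG) by adding facts for the matches of query fragments and then running a hyper-relational graph convolutional network (HRGCN). Their main theorem concerns completions that are monotonic under homomorphisms, $s$-local, and $k$-incomplete. It shows that $k(s+1)+1$ layers suffice, provided that the query is tree-shaped and that a network without augmentation can already answer it. For the same completions, we prove this bound for every constant-free monadic union of conjunctive queries, cyclic or not. We also weaken the second proviso: it is enough that an HRGCN of any depth answers the query after augmentation with any finite set of connected rules. The shallow network uses only rules derived from the query and parts of the given rules, and the bound is optimal in the worst case. Our main tool is a new preservation theorem: a function closed under homomorphisms that an HRGCN computes with connected rules is a finite union of conjunctive queries whose blocks are single atoms or occur in the rule bodies. Under the assumptions above, this determines exactly which queries and completions can be captured with query fragments.

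**Keywords:** Query answering · Knowledge graphs · Graph neural networks · Preservation theorems

## 1 Introduction

A *knowledge graph* (KG) stores unary and binary facts about entities. Since many true facts are typically absent, users want the answers that a query would have over an unknown *completion* of the KG. Natural queries often contain cycles. For example, asking for the universities with a graduate supervised by one of their own professors amounts to searching for a triangle.

Pflueger, Tena Cucala, and Kostylev [9] proposed GNNQ for the *inductive* version of this problem, where one model must work on KGs with unseen entities. GNNQ records the matches of connected query fragments as hyperedges and processes the result with an HRGCN, a hypergraph version of a relational graph convolutional network (RGCN). Their main theorem assumes that the completion respects homomorphisms, that each missing fact follows from facts within distance $s$, and that each answer needs at most $k$ missing facts. It states that, if the query is tree-shaped and some RGCN answers it without augmentation, then $k(s+1)+1$ layers suffice with augmentation.

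This theorem only covers tasks that can be solved without augmentation. It says nothing about the triangle above, which no RGCN can detect. Its authors name more expressive queries as their main open challenge, and they also ask which queries and completions their approach can capture. We address both questions, keeping their three assumptions on the completion.

1. *General queries and rules.* Consider a constant-free union of conjunctive queries with one answer variable. If an HRGCN of any depth answers it using some finite set of connected rules, then $k(s+1)+1$ layers suffice using query fragments and parts of these rules (Theorem 1). When $s=1$ and the query is not tree-shaped, the fragments are allowed to identify variables. The theorem of [9] is the special case of a tree-shaped query and no rules.
2. *Characterisation.* We give a necessary and sufficient condition, in terms of the minimal KGs that produce an answer, for a task to be solvable with query fragments (Theorem 2 and Corollary 1).
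3. *Optimality.* For all $k,s\ge1$, the bound cannot be lowered, even for path queries (Proposition 1).
4. *Fewer rules.* For a tree-shaped query with $\lambda$ leaves, the possibly exponential set of fragments in [9] can be cut down to a quadratic one, at the cost of $\lfloor\log_2\lambda\rfloor$ further layers (Theorem 1).

The main obstacle is counting. An RGCN cannot tell a KG from its unravelling into a tree. With cyclic rules, however, the obvious unravelling changes the numbers of matches, and an HRGCN can see these numbers. We construct instead two structures with exactly the same local match counts, one containing the given KG and the other mapping to a tree-like union of rule bodies.

## 2 Preliminaries

Fix a finite set $\mathsf{Pred}$ of unary and binary predicates. A *structure* is a set of nodes with a set of facts over them. A *KG* $\mathcal K$ is a finite set of facts, viewed as a structure on the constants $\mathsf{Const}(\mathcal K)$ that it mentions. Conjunctions of atoms are viewed as structures in the same way. A binary fact is a *loop* if its arguments coincide, and a *link* otherwise. Paths, distances, and connectivity refer to the undirected graph formed by the links.

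A *homomorphism* is a map of nodes that preserves facts. We write $(T,t)\to(\mathcal K,a)$ if some homomorphism from $T$ to $\mathcal K$ sends $t$ to $a$. A pointed KG $(T,t)$ is a *core* if each homomorphism $(T,t)\to(T,t)$ is an automorphism.

A *block* of a structure is the set of all links among the nodes of a maximal connected subgraph that has at least two nodes and no cut node. A finite structure is *biconnected* if it consists of one block and nothing else. In a finite connected structure with a root $t$, each block has a unique node nearest to $t$, its *top*. Each node $v\ne t$ is a non-top node of exactly one block, which is the *parent* of all blocks with top $v$. A *branch* is a sequence of blocks $B_1,\dots,B_l$ in which $B_1$ has top $t$ and each $B_i$ is the parent of $B_{i+1}$.

All our *conjunctive queries* (CQs) are constant-free and have one answer variable $x$, which occurs in the body. A *UCQ* is a finite disjunction of CQs, and $q[\mathcal K]$ is the set of answers to a UCQ $q$ over $\mathcal K$. A *tree-CQ* is a CQ whose binary atoms form a tree on its variables, without loops or parallel atoms. We root this tree at $x$ and measure height in edges.

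Let $g$ map each KG to a set of its constants. It is *closed under homomorphisms* if $t\in g(T)$ and $(T,t)\to(\mathcal K,a)$ imply $a\in g(\mathcal K)$. A *basis* of $g$ is a finite set of cores, with no homomorphisms between distinct members, such that $a\in g(\mathcal K)$ if and only if some member maps to $(\mathcal K,a)$. Every UCQ has a basis, unique up to isomorphism, which is obtained by taking the cores of the disjuncts and discarding the redundant ones [3, 10].

## 3 Inductive Answering of UCQs over Incomplete KGs

The task of [9] extends directly from tree-CQs to UCQs.

**Definition 1.** *A* completion function *maps each KG $\mathcal K$ to a KG $\mathcal K^*\supseteq\mathcal K$ with the same constants. Given such a function, the* goal function *of a UCQ $q$ is $g_q(\mathcal K)=q[\mathcal K^*]$.*

*Example 1.* Let $q(x)$ be the cyclic CQ
$$\exists y_1,y_2,y_3.\ \mathit{almaMater}(x,y_1)\wedge \mathit{supervisedBy}(y_1,y_2)\wedge \mathit{professorAt}(y_2,x)\wedge \mathit{wonNobel}(y_2,y_3).$$
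We will compare two completion functions. The first adds $\mathit{wonNobel}(a,c)$ whenever the KG contains $\mathit{gaveLecture}(a,b)$ and $\mathit{nobelLectureIn}(b,c)$. The second adds $\mathit{almaMater}(a,b)$ whenever it contains $\mathit{graduatedFrom}(b,a)$.

## 4 Neuro-Symbolic Approach with General Rule Sets

We now recall the three steps of GNNQ, allowing a wider choice of rules in the first.

### 4.1 Augmentation of Knowledge Graphs

A *rule* has the form $H(\bar z)\leftarrow\psi(\bar z)$. Its body $\psi$ is a nonempty constant-free conjunction over $\mathsf{Pred}$, the tuple $\bar z$ lists the variables of $\psi$, and $H$ is a fresh predicate specific to the rule. The first variable of $\bar z$ is the *receiver*. Throughout, a *rule set* is a finite set of rules with connected bodies. The *augmentation* $\mathcal R(\mathcal K)$ adds to $\mathcal K$ the fact $H(\bar a)$ for each rule of $\mathcal R$ and each match $\bar a$ of its body. An *edge rule* is a rule whose body is a single link.

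**Definition 2.** *For a UCQ $q$, the set $\mathcal F_q$ has a rule for each connected sub-conjunction of a disjunct of $q$ and each choice of receiver. The set $\mathcal F^=_q\supseteq\mathcal F_q$ is defined likewise, except that variables of the disjunct may first be identified.*

*For a tree-CQ $q$, the set $\mathcal R_q\subseteq\mathcal F_q$ consists of the rules whose body has height at least 2 and whose receiver is its variable nearest to $x$. The set $\mathcal P_q\subseteq\mathcal R_q$ consists of those whose body is a downward path of binary atoms.*

Here $\mathcal R_q$ is the rule set of [9], which can be exponentially large. In contrast, $|\mathcal P_q|\le mh$ if $q$ has $m$ binary atoms and height $h$.

**Definition 3.** *A biconnected structure or a loop is $\mathcal R$-*visible *if it is a single link or is isomorphic to a subset of the body of a rule in $\mathcal R$. The set $\mathsf{Bl}(\mathcal R)$ has, up to renaming, one rule for each such structure or loop, other than a single link, and each choice of receiver. An $\mathcal R$-*cactus *is a finite connected structure all of whose blocks and loops are $\mathcal R$-visible.*

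Thus $\mathsf{Bl}(\emptyset)=\emptyset$, and the $\emptyset$-cacti are the trees. Connected substructures of cacti are cacti, and so is the result of gluing two cacti at one node.

### 4.2 Encoding of Knowledge Graphs

The encoding of $\mathcal R(\mathcal K)$ is a hypergraph on $\mathsf{Const}(\mathcal K)$. The initial vector of a node records its unary facts, including those derived by one-variable rules, and has a further entry 1. Each fact $P(a,b_1,\dots,b_j)$ with $j\ge1$ gives a hyperedge of colour $P$ from $a$ to $(b_1,\dots,b_j)$. Each binary fact of $\mathcal K$ also gives a reversed edge with an inverse colour. Hence the hyperedges of all edge rules are available whatever $\mathcal R$ is.

### 4.3 Hyper-Relational Graph Convolutional Networks

Layer $\ell$ of an HRGCN updates the vector of each node $v$ by
$$\mathbf v^\ell=\mathsf{Comb}^\ell\Big(\mathbf v^{\ell-1},\ \mathsf{Aggr}^\ell\{\!\{(c,\mathbf u_1^{\ell-1},\dots,\mathbf u_j^{\ell-1})\}\!\}\Big),$$
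where the multiset has one element for each hyperedge from $v$, with $c$ its colour and $(u_1,\dots,u_j)$ its target. After the last layer, a function $\mathsf{Cls}$ accepts or rejects each node according to its vector. As in the theorem of [9], all these functions are arbitrary.

An HRGCN *captures $g$ over $\mathcal R$* if, for every KG $\mathcal K$, it accepts exactly the nodes $g(\mathcal K)$ in the encoding of $\mathcal R(\mathcal K)$. An RGCN is an HRGCN over the empty rule set.

## 5 Advantages and Limits of Knowledge Graph Augmentation

Our assumptions on the completion are those of [9].

**Definition 4.** *A completion function is*

- monotonic under homomorphisms *if every homomorphism from a KG $\mathcal K_1$ to a KG $\mathcal K_2$ is also one from $\mathcal K_1^*$ to $\mathcal K_2^*$;*
- $s$-local *if every fact $\alpha\in\mathcal K^*$ has a* witness *$W\subseteq\mathcal K$, meaning that $\alpha\in W^*$ and each constant of $W$ is within distance $s$, in $W$, of each constant of $\alpha$;*
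- $k$-incomplete *for $q$ if every answer in $q[\mathcal K^*]$ has a match in $\mathcal K^*$ that uses at most $k$ facts outside $\mathcal K$.*

We can now state the main result. All proofs are in the appendices.

**Theorem 1.** *Let $q$ be a UCQ, and let the completion function be monotonic under homomorphisms, $s$-local, and $k$-incomplete for $q$. Suppose that some HRGCN captures $g_q$ over a finite set $\mathcal R$ of connected rules. Then an HRGCN with $k(s+1)+1$ layers captures $g_q$*

- *(a) over $\mathcal F_q^=\cup\mathsf{Bl}(\mathcal R)$;*
- *(b) over $\mathcal F_q\cup\mathsf{Bl}(\mathcal R)$, if $s\ge2$;*
- *(c) over $\mathcal R_q\cup\mathsf{Bl}(\mathcal R)$, if $q$ is a tree-CQ.*

*Moreover,*

- *(d) if $q$ is a tree-CQ with $\lambda$ leaves, then an HRGCN with $k(s+1)+1+\lfloor\log_2\lambda\rfloor$ layers captures $g_q$ over $\mathcal P_q\cup\mathsf{Bl}(\mathcal R)$.*

Theorem 1 of [9] is part (c) with $\mathcal R=\emptyset$. The number of layers in (a)–(c) does not depend on the size of the query, on the rules, or on the depth of the given network. It is also the best possible.

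**Proposition 1.** *For all $k,s\ge1$ there are a set $\mathsf{Pred}$, a path-shaped tree-CQ $q$, and a completion function that satisfy the assumptions of Theorem 1 with $\mathcal R=\emptyset$, such that no HRGCN with fewer than $k(s+1)+1$ layers captures $g_q$ over any subset of $\mathcal F_q^=$.*

The proof of Theorem 1 rests on the following preservation theorem, which does not involve completions.

**Theorem 2.** *Let $\mathcal R$ be a finite set of connected rules. If $g$ is closed under homomorphisms and some HRGCN captures $g$ over $\mathcal R$, then $g$ has a basis consisting of $\mathcal R$-cacti.*

When the rules are the query fragments themselves, we obtain a dichotomy: either $k(s+1)+1$ layers suffice, or no number of layers does.

**Corollary 1.** *Let $q$ be a UCQ, and let the completion function be monotonic under homomorphisms, $s$-local, and $k$-incomplete for $q$. Let $\mathcal R=\mathcal F_q^=$, or let $\mathcal R=\mathcal F_q$ and $s\ge2$. The following are equivalent:*

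1. *some HRGCN captures $g_q$ over $\mathcal R$;*
2. *$g_q$ has a basis consisting of $\mathcal R$-cacti;*
3. *an HRGCN with $k(s+1)+1$ layers captures $g_q$ over $\mathcal R$.*

If the completion is given by a constant-free nonrecursive Datalog program, then $g_q$ unfolds into a UCQ. Condition 2 can then be decided by computing its basis.

*Example 2.* Both completions of Example 1 are monotonic under homomorphisms, 2-local, and 1-incomplete. For the first, each of the two members of the basis is the triangle of $q$ with a path attached. So $g_q$ is captured over $\mathcal F_q$, although by Theorem 2 no RGCN captures it. For the second, one member has a triangle containing a $\mathit{graduatedFrom}$ fact. This block is not visible, so no HRGCN captures $g_q$ over $\mathcal F^=_q$. The example also shows how to repair the augmentation: one adds a rule for the offending block.

## 6 Related Work

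*Query Answering over Incomplete KGs.* The closest result is the theorem of [9], from which we take the architecture, the assumptions on completions, and the expression $k(s+1)+1$. Cyclic queries have been approached by approximating them with tree-like unravellings [4] and by learned search guided by a link predictor [8]. Our concern is the depth needed for exact answers.

*Message Passing along Patterns.* Barceló et al. [2] describe the distinguishing power of GNNs with pattern counts as features, using trees with attached patterns. HRGCNs on augmented KGs are close to deep homomorphism networks [6]. Ten Cate et al. [13] show that these have the power of the unary negation fragment under max aggregation, whereas under sum aggregation they express first-order properties beyond even its counting extension. Theorem 2 limits this extra power for connected patterns and functions closed under homomorphisms. Gluing structures at single nodes, as we do, also appears in the analysis of such networks [12] and of homomorphism indistinguishability [7].

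*Connection of Logic and GNNs.* Following the logical analysis of GNNs in [1], Wałęga and Cuenca Grau [15] proved that ordinary GNN classifiers preserved under homomorphisms are definable in existential-positive modal logic. This corresponds to the case $\mathcal R=\emptyset$ of Theorem 2. Their proof uses invariance under unravelling, which fails for cyclic rules. Ten Cate et al. [14] showed that, for classes closed under homomorphic equivalence, finitely many homomorphism counts can be replaced by existence tests. Theorem 2 is in the same spirit, but the counts must now be matched at every node. Our proofs also use Lovász's triangularity argument [5] and heavy paths [11].

## 7 Conclusion and Future Work

For completions that are monotonic under homomorphisms, $s$-local, and $k$-incomplete, we have extended the layer bound of GNNQ to every UCQ whose goal function can be captured with connected rules. We have also shown that the bound is optimal and characterised when query fragments suffice. Like the original theorem, these results concern expressive power and do not guarantee that training finds the network.

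Two questions remain. For $s=1$ and general UCQs, we obtain $2k+1$ layers with $\mathcal F_q^=$, but only $3k+1$ with $\mathcal F_q$ (by regarding the completion as 2-local), and we do not know whether this gap is necessary. We also leave open the case of disconnected rules, which provide global readout.

## Appendix A Proof of Theorem 2

Fix $\mathcal R$, and let $n\ge2$ bound the number of variables in each of its rules. Visibility and cacti refer to $\mathcal R$. In Sects. A.1 and A.2 we also fix a KG $\mathcal A$.

### A.1 Structures with Uniform Counts

A *typed structure* is a structure with a homomorphism $\pi$ to $\mathcal A$, and $\pi(v)$ is the *type* of $v$. The KG $\mathcal A$ is typed by the identity. Homomorphisms between typed structures must preserve types. We write $\hom$ for their number and $\operatorname{inj}$ for the number of injective ones.

A finite connected typed structure is *admissible* if it has a homomorphism to a typed cactus. Let $\Sigma$ be the finite set of biconnected typed structures with at most $n$ nodes, up to isomorphism, and let $\Sigma_0\subseteq\Sigma$ contain the admissible ones. The *weight* $w(F)$ of a structure $F$ is its number of nodes minus one.

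The *blow-up* $B[m]$ of a typed structure $B$ has the nodes $(b,i)$, for $b$ in $B$ and $1\le i\le m$. Types and facts are determined by the first components. In particular, a loop on $b$ becomes a complete relation on the nodes $(b,i)$.

A *tile* is a pair $(B,m)$ with $B$ finite and $m\ge1$. From a finite list $\mathcal L$ of tiles we build a typed structure $U(\mathcal L)$, treating repeated entries as different tiles. Start with one node of each type. For each node $v$, initial or created later, each tile $(B,m)$, and each node $b$ of $B$ with the type of $v$, attach a fresh copy of $B[m]$ by identifying $(b,1)$ with $v$. There is one exception: if $v$ was created as a node $(b,i)$ in a copy for some tile, skip this pair of tile and $b$.

Every node $v$ thus lies in exactly one copy for each tile and each $b$ of its type, as one of the nodes $(b,i)$. The structure may be infinite, but all degrees are finite. The copies are glued at single nodes in a tree-like way, so each biconnected substructure lies in one copy. Therefore, for $\sigma\in\Sigma$, a node $z$ of $\sigma$, and a node $v$ of the same type, the number of injective homomorphisms $\sigma\to U(\mathcal L)$ with $z\mapsto v$ is
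$$\iota_\sigma(\mathcal L)=\sum_{(B,m)\in\mathcal L}\frac{\operatorname{inj}(\sigma,B[m])}{m}.\tag{1}$$
Each summand is an integer, and the sum does not depend on $z$ or $v$.

For a set $\Lambda$ of loops of $\mathcal A$, call $\mathcal L$ *$\Lambda$-uniform* if $U(\mathcal L)$ contains $R(v,v)$ exactly when $R(\pi(v),\pi(v))\in\Lambda$. In polynomials, we give the variable $\iota_\tau$ degree $w(\tau)$.

**Lemma 1.** *For all $\sigma\in\Sigma$ and $\Lambda$, there is an integer polynomial $p_{\sigma,\Lambda}$ in $(\iota_\tau)_{\tau\in\Sigma}$, of degree less than $w(\sigma)$, with the following property. For every $\Lambda$-uniform $\mathcal L$ and all $z$ and $v$ of equal type, the number of homomorphisms $\sigma\to U(\mathcal L)$ with $z\mapsto v$ is*
$$\iota_\sigma(\mathcal L)+p_{\sigma,\Lambda}(\iota(\mathcal L)).$$

*Proof.* Let $F$ be a connected typed structure with at most $n$ nodes whose only facts are links. We claim that its injective homomorphisms to $U(\mathcal L)$ with $z\mapsto v$ are counted by an integer polynomial $I_F$ of degree at most $w(F)$, independent of $z$, $v$, and $\mathcal L$. We use induction on $w(F)$. For a single node, $I_F=1$.

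Otherwise, consider the homomorphisms with $z\mapsto v$ that are injective on each block. Choosing them block by block, away from $z$, shows that there are $\prod_\tau\iota_\tau$ of them, where $\tau$ ranges over the blocks of $F$. This monomial has degree $w(F)$. Sorting the homomorphisms by their kernels gives
$$I_F=\prod_\tau\iota_\tau-\sum_\theta I_{F/\theta}.$$
Here $\theta$ ranges over the type-respecting partitions that identify some nodes, but no two nodes of one block. Each $F/\theta$ has only links and has smaller weight, which proves the claim.

Now sort all homomorphisms from $\sigma$ with $z\mapsto v$ by their kernels. A type-respecting partition $\theta$ contributes nothing if some loop of $\sigma/\theta$ projects outside $\Lambda$. Otherwise it contributes $I_F$, where $F$ is $\sigma/\theta$ without its loops. The discrete partition contributes $\iota_\sigma$, and all other contributions have smaller degree. ∎

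### A.2 Matching the Counts

**Lemma 2.** *There are typed structures $X$ and $Y$, with finite degrees and with nodes of every type, such that:*

1. *$\mathcal A$ has a homomorphism to $X$;*
2. *every finite connected substructure of $Y$ is admissible;*
3. *every node of $X$ or $Y$ carries all unary facts and all visible loops of its type;*
4. *for each $\sigma\in\Sigma_0$ there is a number $\eta_\sigma$ such that, in both $X$ and $Y$ and for all $z$ and $v$ of equal type, exactly $\eta_\sigma$ homomorphisms from $\sigma$ send $z$ to $v$.*

*Proof.* We hide $\mathcal A$ among large admissible tiles, and then compensate for its removal by changing their multiplicities. Vectors are indexed by $\Sigma_0$, and $\|\cdot\|$ is the maximum norm.

*Step 1: independent directions.* Consider all admissible structures with at most $n$ nodes, up to isomorphism, ordered by their number of nodes plus facts. The image of a homomorphism between two of them is again such a structure. Hence
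$$\hom(F,F')=\sum_{G}\frac{\operatorname{sur}(F,G)\operatorname{inj}(G,F')}{\operatorname{inj}(G,G)},$$
where $\operatorname{sur}$ counts the homomorphisms that are onto both nodes and facts. The matrices $\operatorname{sur}$ and $\operatorname{inj}$ are triangular with positive diagonals, so $\hom$ is invertible. In particular, its rows for $\Sigma_0$ are independent. We can therefore choose admissible structures $B_\tau$, for $\tau\in\Sigma_0$, such that the vectors $u_\tau=(\hom(\sigma,B_\tau))_\sigma$ form a basis of $\mathbb R^{\Sigma_0}$.

The vectors $f_\tau=(\operatorname{inj}(\sigma,\tau))_\sigma$, for $\tau\in\Sigma_0$, are also independent by triangularity. Fix an integer $M\ge2$ such that their integer span contains $M\mathbb Z^{\Sigma_0}$. Let $\Delta$ be the diagonal matrix with entries $M^{w(\sigma)}$.

The tile $(\tau,1)$ contributes $f_\tau$ to (1). Let $e_{\tau,j}$ be the contribution of the tile $(B_\tau,M^j)$. Since $\operatorname{inj}(\sigma,B[m])/m^{w(\sigma)+1}$ tends to $\hom(\sigma,B)$ as $m\to\infty$, we have
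$$\Delta^{-j}e_{\tau,j}\to u_\tau\qquad(j\to\infty).\tag{2}$$
So there is $j_0$ such that the matrices with columns $\Delta^{-j}e_{\tau,j}$, for $j\ge j_0$, are invertible. These matrices and their inverses are bounded uniformly in $j$.

*Step 2: rounding.* We claim that there is a positive multiple $N$ of $M$ with the following property for all $J\ge j_0$:

> Every $\delta\in M\mathbb Z^{\Sigma_0}$ with $\|\Delta^{-J}\delta\|\le1$ is an integer combination of the $f_\tau$ and the $e_{\tau,j}$ with $j_0\le j\le J$, with all coefficients in $[-N,N]$.

Start with the remainder $\delta$. For $j=J,J-1,\dots,j_0$, express the remainder in the basis $(e_{\tau,j})_\tau$, round each coefficient to a nearest multiple of $M$, and subtract the rounded combination. The new remainder $\delta'$ lies in $M\mathbb Z^{\Sigma_0}$ and satisfies
$$\|\Delta^{-j}\delta'\|\le M\sum_\tau\|\Delta^{-j}e_{\tau,j}\|\le C,$$
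with $C$ independent of $j$, $J$, and $\delta$. Hence $\|\Delta^{-(j-1)}\delta'\|\le M^nC$. As the inverse matrices are bounded, so are the coefficients at every stage. The last remainder belongs to a fixed finite subset of $M\mathbb Z^{\Sigma_0}$, so it is a bounded integer combination of the $f_\tau$. This proves the claim.

*Step 3: the structure $X$.* For each constant $c$ of $\mathcal A$, let $O_c$ be a single node of type $c$ with the unary facts and visible loops of $c$. Let $\mathcal L^0$ list the tiles $(O_c,M)$. Let $\mathcal L_J$ extend $\mathcal L^0$ by $N$ occurrences of each tile $(\tau,1)$ and of each tile $(B_\tau,M^j)$, where $\tau\in\Sigma_0$ and $j_0\le j\le J$. The entries of $\Delta^{-1}$ are at most $1/2$, so (2) and dominated convergence give
$$\Delta^{-J}\iota(\mathcal L_J)\to\kappa:=N\sum_\tau\sum_{d\ge0}\Delta^{-d}u_\tau\qquad(J\to\infty).$$

For $J>j_0$, append the tile $(\mathcal A,1)$ to $\mathcal L_{J-1}$ to obtain $\mathcal L^+$, and put $X=U(\mathcal L^+)[M]$. Then $X$ satisfies items 1 and 3. The list $\mathcal L^+$ is $\Lambda^+$-uniform for the set $\Lambda^+$ of all loops of $\mathcal A$. By Lemma 1, the counts in $X$ are
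$$\eta_\sigma=M^{w(\sigma)}\big(\iota_\sigma(\mathcal L^+)+p_{\sigma,\Lambda^+}(\iota(\mathcal L^+))\big),$$
and these are multiples of $M$. The tile $(\mathcal A,1)$ contributes only a constant to (1). We have $\iota_\tau(\mathcal L^+)=O(M^{Jw(\tau)})$ for every $\tau\in\Sigma$, so the polynomial term is $O(M^{J(w(\sigma)-1)})$. It follows that $\Delta^{-J}\eta\to\kappa$.

*Step 4: the structure $Y$.* Let $\Lambda$ be the set of visible loops of $\mathcal A$. Call a list *good* if it contains $\mathcal L^0$ and the structures in all its tiles are admissible. Loops of admissible structures are visible, so a good list is $\Lambda$-uniform. It also has $\iota_\tau=0$ for $\tau\notin\Sigma_0$, because $B[m]$ maps to $B$. Set these variables to zero in $p_{\sigma,\Lambda}$, and define $y\in\mathbb Z^{\Sigma_0}$ by
$$y_\sigma+p_{\sigma,\Lambda}(y)=\eta_\sigma\qquad(\sigma\in\Sigma_0).\tag{3}$$
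This is a valid recursion, since $p_{\sigma,\Lambda}$ involves only variables of smaller weight. Induction on the weight gives $y_\sigma=\eta_\sigma+O(M^{J(w(\sigma)-1)})$. Hence $\Delta^{-J}y\to\kappa$.

The structure $U(\mathcal L^0)$ is the disjoint union of the $O_c[M]$. In it, the number of homomorphisms from $\sigma$ with $z\mapsto v$ is either $0$ or $M^{w(\sigma)}$. By Lemma 1, the vector $\iota(\mathcal L^0)$ therefore solves (3) modulo $M$. The recursion has only one solution modulo $M$, and $M$ divides $N$, so
$$y\equiv\iota(\mathcal L^0)\equiv\iota(\mathcal L_J)\pmod M.$$

Thus $\delta=y-\iota(\mathcal L_J)$ lies in $M\mathbb Z^{\Sigma_0}$, and $\Delta^{-J}\delta\to0$. Fix $J$ large enough for Step 2 to apply, and add the resulting coefficients to the multiplicities $N$ in $\mathcal L_J$. None becomes negative, so we obtain a good list $\mathcal L'$ with $\iota(\mathcal L')=y$. Put $Y=U(\mathcal L')$.

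Item 3 holds for $Y$ because of the tiles $(O_c,M)$. Item 4 follows from Lemma 1 and (3). For item 2, a finite connected substructure of $Y$ lies in a part built from one initial node by finitely many attachments. Each attached copy maps to a typed cactus. Gluing these cacti at the images of the attachment nodes yields a typed cactus to which the whole part maps. ∎

### A.3 Completing the Proof

Let an $L$-layer HRGCN capture $g$ over $\mathcal R$, and put $\rho=L(n-1)$. Since bodies are connected, the network can be run on any structure with finite degrees. Its output at $v$ depends only on the *ball* of $v$, that is, the facts among the nodes within distance $\rho$ of $v$.

Let $a\in g(\mathcal A)$, and take $X$ and $Y$ from Lemma 2. We show by induction on the layer that the vector of a node $v$ depends only on $\pi(v)$, in the same way in $X$ and $Y$.

By item 3 and because $\pi$ is a homomorphism, $v$ and $\pi(v)$ satisfy the same unary atoms and the same one-variable rule bodies. This settles the initial vectors. Next, let $\psi$ be the body of any other rule, or of an edge rule. Each match of $\psi$ with receiver $v$ projects to a match $\varphi$ in $\mathcal A$ with receiver $\pi(v)$. Conversely, each such $\varphi$ makes $\psi$ a typed structure whose blocks $\sigma$ are visible, and hence in $\Sigma_0$. Its unary atoms and loops impose no further constraint, by item 3. So, by item 4, exactly $\prod_\sigma\eta_\sigma$ matches with receiver $v$ project to $\varphi$. By the induction hypothesis, the multiset aggregated at $v$ depends only on $\pi(v)$, as required.

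Let $v_X$ be the image of $a$ under a homomorphism $\mathcal A\to X$. Let the KG $X_0$ consist of the image of $\mathcal A$ and the ball of $v_X$. Then $v_X\in g(X_0)$, so the network accepts $v_X$ in $X$. It therefore accepts a node $v_Y$ of type $a$ in $Y$.

The node $v_Y$ occurs in a fact: either $a$ has a unary fact, which $v_Y$ shares, or $v_X$ is the receiver of a match of an edge rule, and then so is $v_Y$. Thus the ball $Y_0$ of $v_Y$ is a connected KG with $v_Y\in g(Y_0)$. By item 2 it maps to a typed cactus. Let $(T,t)$ be the image of $(Y_0,v_Y)$. Then $T$ is a cactus, $t\in g(T)$, and the typing gives $(T,t)\to(\mathcal A,a)$. All nodes of $T$ are within distance $\rho$ of $t$, so its branches have at most $\rho$ blocks.

Now forget the types. Pointed cacti whose branches have at most $d$ blocks fall into finitely many classes under homomorphic equivalence, by induction on $d$. Indeed, label each non-top node of each block at the root with the class of the cactus hanging from it. There are finitely many such labelled blocks up to isomorphism. The set of those that occur, together with the unary facts and loops of the root, determines the class.

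Choose one representative of each class that arises as $(T,t)$ above, for any $\mathcal A$ and $a$. As $g$ is closed under homomorphisms, $a\in g(\mathcal A)$ holds exactly when a representative maps to $(\mathcal A,a)$. The core of a cactus is a connected substructure of it, and hence a cactus. Taking cores and discarding the redundant ones gives the required basis. ∎

## Appendix B Proofs of Theorem 1 and Corollary 1

### B.1 From Decompositions to Networks

Let $(T,t)$ be a connected pointed KG, and declare some of its blocks to be *joined* to their parents. This groups the blocks into *pieces*, each consisting of one unjoined block and the descendants linked to it by joins. The *top* of a piece is the top of its unjoined block. The decomposition *fits* a rule set $\mathcal R'$ if

- each piece is isomorphic to the body of an edge rule or of a rule in $\mathcal R'$, with the top as the receiver; and
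- each loop of $T$ is isomorphic to the body of a rule in $\mathcal R'$.

**Lemma 3.** *Let $d\ge1$. Suppose that $g$ has a basis whose members are connected and have decompositions that fit $\mathcal R'$, with every branch meeting at most $d$ pieces. Then a $d$-layer HRGCN captures $g$ over $\mathcal R'$.*

*Proof.* Consider a member $(T,t)$. For a node $v$, define $T_v$ recursively. It consists of $v$ with its unary facts and loops, all pieces with top $v$, and the structures $T_u$ for the other nodes $u$ of these pieces. The *rank* of $v$ is $0$ if there is no such piece, and otherwise one more than the largest rank of these $u$. Each node other than $t$ is a non-top node of exactly one piece. Hence $T_t=T$, and $t$ has rank at most $d$.

We have $(T_v,v)\to(\mathcal K,a)$ if and only if two conditions hold. First, $a$ has the unary facts and loops of $v$, which its initial vector reveals. Second, for each piece with top $v$, some hyperedge of the corresponding colour from $a$ assigns nodes $b_u$ to the other nodes $u$ of the piece such that $(T_u,u)\to(\mathcal K,b_u)$.

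So layer $\ell$ can compute these truth values for all $v$ of rank at most $\ell$, while retaining the initial vector. Dimensions are no obstacle, as a bit string can be stored in one coordinate. We do this for all members in parallel and let $\mathsf{Cls}$ take the disjunction of the values for their roots. ∎

### B.2 Embedding a Basis Member into an Expansion of the Query

By monotonicity, $g_q$ is closed under homomorphisms. By Theorem 2, it has a basis of $\mathcal R$-cacti. This is our only use of the given network. Fix a member $(T,t)$ of the basis.

Since $t\in g_q(T)$, the body $\phi$ of some disjunct has a homomorphism $\mu$ to $T^*$ such that $\mu(x)=t$ and $\mathcal M=\mu(\phi)\setminus T$ has at most $k$ facts. Choose a witness $W_\alpha\subseteq T$ for each $\alpha\in\mathcal M$. An atom $\beta$ of $\phi$ is *missing* if $\mu(\beta)\in\mathcal M$, and *present* otherwise. There may be more than $k$ missing atoms.

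Identify the variables $y$ and $z$ whenever $R(y,z)$ is a missing atom with $\mu(y)=\mu(z)$, and write $[y]$ for the resulting class of $y$. The map $\mu$ is constant on classes. Define a KG $E$ consisting of

- the present atoms, with each variable replaced by its class; and
- for each missing atom $\beta$, a copy $C_\beta$ of $W_{\mu(\beta)}$, in which $\mu(y)$ is renamed to $[y]$ for each variable $y$ of $\beta$ and all other nodes are fresh.

The identifications make this renaming well defined and injective. We call the one or two classes in $C_\beta$ its *terminals*, and its other nodes *private*. Every fact of $E$ that mentions a private node of $C_\beta$ belongs to $C_\beta$.

By monotonicity, $E^*$ contains every missing atom, with variables replaced by classes. So $[x]\in g_q(E)$. Sending each $[y]$ to $\mu(y)$ and each private node to its original gives a homomorphism $r\colon(E,[x])\to(T,t)$.

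Some member of the basis maps to $(E,[x])$, and hence to $(T,t)$, so this member is $(T,t)$ itself. Let $e\colon(T,t)\to(E,[x])$. As $(T,t)$ is a core, $r\circ e$ is an automorphism, and $e\circ(r\circ e)^{-1}$ is a right inverse of $r$. After renaming the nodes of $T$, we may thus assume that
$$T\subseteq E,\qquad t=[x],\qquad r\text{ is the identity on }T.$$

It follows that a fact of $T$ in $C_\beta$ belongs to $W_{\mu(\beta)}$, and that a terminal of $C_\beta$ in $T$ is a constant of $\mu(\beta)$. Call a node of $T$ *merged* if it is a class of at least two variables. For each merged node, $\mathcal M$ contains a loop on that node.

Fix a branch $B_1,\dots,B_l$ of $(T,t)$, with tops $v_1,\dots,v_l$. For $\alpha\in\mathcal M$, let $J_\alpha$ be the set of all $i$ such that $B_i$ shares a fact with some $C_\beta$ where $\mu(\beta)=\alpha$.

**Lemma 4.** *Suppose that $J_\alpha\ne\emptyset$, and let $i=\min J_\alpha$. Then $J_\alpha\subseteq\{i,\dots,i+s-1\}$. If $\alpha$ is a loop, then it is a loop on $v_i$, and $J_\alpha=\{i,\dots,l\}$.*

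*Proof.* Let $B_i$ share a link with $C_\beta$, where $\mu(\beta)=\alpha$. Then $W_\alpha$ has two distinct constants, so $s\ge1$. The top $v_i$ is not private to $C_\beta$. For $i=1$ this is because $v_1=[x]$, and for $i>1$ because $B_{i-1}$ has a fact mentioning $v_i$ but shares none with $C_\beta$.

We claim that either $v_i$ is a terminal of $C_\beta$, or $B_i$ contains two terminals of $C_\beta$. Otherwise $v_i$ lies outside $C_\beta$, and $B_i$ contains at most one terminal. The shared link then has a private end. Deleting the terminal, if there is one, separates this end from $v_i$ within $B_i$, which is impossible in a block.

Let $j\in J_\alpha$ with $j>i$. By the claim, $B_i$ contains a constant $u\ne v_{i+1}$ of $\alpha$. The block $B_j$ contains a link of $W_\alpha$, and hence a node $u'\ne v_j$ of $W_\alpha$. Every path from $u$ to $u'$ in $T$ has $v_{i+1},\dots,v_j$ as interior nodes, so its length is at least $j-i+1$. Locality gives $j-i+1\le s$.

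If $\alpha$ is a loop, then $C_\beta$ has only one terminal, which must be $v_i$. The union of $B_i,\dots,B_l$ stays connected when $v_i$ is deleted, and it contains a private node of $C_\beta$. So all its nodes other than $v_i$ are private to $C_\beta$, and all its links lie in $C_\beta$. ∎

### B.3 The Four Decompositions

Call a block of $T$ *ordinary* if it shares no fact with any $C_\beta$. Its facts then come from present atoms. On a branch, $B_i$ is ordinary exactly when $i$ belongs to no $J_\alpha$.

Since $T$ is an $\mathcal R$-cactus, its loops and all one-block pieces are covered by $\mathsf{Bl}(\mathcal R)$ and the edge rules. To apply Lemma 3, it remains in each case to specify the joins, check the pieces with several blocks, and count the pieces on a branch.

*Part (a).* Join a block to its parent if both are ordinary. A piece with several blocks is then a connected set of atoms of $\phi$ after identification of variables, so it is a body in $\mathcal F_q^=$.

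For each $\alpha$, delete from the branch the smallest interval containing $J_\alpha$. By Lemma 4, this deletes at most $ks$ blocks. At most $k+1$ intervals remain, and each lies in one piece. The branch thus meets at most $ks+k+1$ pieces.

*Part (b).* Join a block to its parent if both are ordinary and neither contains a merged node. A piece with several blocks is then isomorphic to a connected sub-conjunction of $\phi$, so it is a body in $\mathcal F_q$.

Let $I_\alpha$ be the smallest interval containing $J_\alpha$ and, if $\alpha$ is a loop, the indices of the blocks that contain its node. A node lies in at most two blocks of a branch, and these are consecutive. By Lemma 4 and $s\ge2$, either $|I_\alpha|\le s$, or $|I_\alpha|=s+1$ and $l\in I_\alpha$.

Delete all the $I_\alpha$. Each remaining interval lies in one piece. If no $I_\alpha$ contains $l$, at most $ks$ blocks are deleted and at most $k+1$ intervals remain. Otherwise, the intervals containing $l$ are nested, so at most $ks+1$ blocks are deleted, and at most $k$ intervals remain. In both cases the branch meets at most $ks+k+1$ pieces.

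*Part (c).* Let $q$ be a tree-CQ. Removing a present binary atom splits $\phi$ into two subtrees. Each class lies within one of them, and each copy $C_\beta$ is attached to only one of them. The corresponding link is therefore the only connection between two parts of $E$. Consequently, every ordinary block is a single link, it comes from a unique present atom, and its top is the class of that atom's variable nearer to $x$.

Join a block to its parent if both are ordinary and its top is not merged. In a piece with several blocks, every node shared by two links is then unmerged. So the piece is isomorphic to the conjunction of the atoms it comes from. This conjunction has height at least 2, and the top corresponds to its variable nearest to $x$. Hence the required rule is in $\mathcal R_q$.

Each $\alpha\in\mathcal M$ now causes at most one operation on the branch. If $J_\alpha\neq\emptyset$, delete the smallest interval containing it. If $J_\alpha=\emptyset$ and $\alpha$ is a loop on some $v_i$, cut the branch just before $B_i$. At most $ks$ blocks are deleted, and at most $k+1$ intervals remain.

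Suppose that $B_{i-1}$ and $B_i$ lie in the same remaining interval. Both are ordinary. Also, $v_i$ is not merged, since by Lemma 4 a loop on $v_i$ in $\mathcal M$ would have caused either a cut before $B_i$ or the deletion of $B_i$. So each remaining interval lies in one piece, and the branch meets at most $ks+k+1$ pieces.

*Part (d).* At each non-leaf variable of $q$, mark one atom leading to a child whose subtree has the most leaves. Join blocks as in (c), but only when the atom of the child block is marked. Each block then has at most one child joined to it. So pieces are downward paths, and the required rules are in $\mathcal P_q$.

Each ordinary block of a branch separates the later blocks from $[x]$ in $E$. The atoms of these blocks therefore lie on one downward path of $q$. Passing an unmarked atom at least halves the number of leaves in the current subtree, so the path has at most $\lfloor\log_2\lambda\rfloor$ unmarked atoms. Each adds at most one piece to the count in (c). ∎

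*Proof of Corollary 1.* Theorem 2 shows that condition 1 implies condition 2. The arguments for (a) and (b) use only condition 2, and for both choices of $\mathcal R$ we have $\mathsf{Bl}(\mathcal R)\subseteq\mathcal R$ up to renaming. So condition 2 implies condition 3, which trivially implies condition 1. ∎

## Appendix C Proof of Proposition 1

Let $q$ be the directed path from $x$ with the distinct predicates
$$P_0,\ Q_1,\ P_1,\ \dots,\ Q_k,\ P_k,$$
and let $S$ be one further binary predicate. The completion adds $Q_1(a,b),\dots,Q_k(a,b)$ whenever there is a directed $S$-walk of length $s$ from $a$ to $b$. It is monotonic under homomorphisms and $s$-local. It is $k$-incomplete because only the $k$ atoms with predicates $Q_i$ can be missing. The function $g_q$ is a finite union of path queries, so an RGCN captures it, by Lemma 3 with one-block pieces.

Obtain $\mathcal K$ from the body of $q$ by replacing each $Q_i$-atom with an $S$-path of length $s$. Then $\mathcal K$ is a path $a_0,\dots,a_D$ with $D=k(s+1)+1$. Let $\mathcal K'$ be $\mathcal K$ without its last fact. We have $a_0\in g_q(\mathcal K)$, whereas $g_q(\mathcal K')=\emptyset$, since the completion of $\mathcal K'$ has no $P_k$-fact.

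Neither KG has a $Q_i$-fact, and in each of them no two facts over $P_0,\dots,P_k$ share a node. So the only rules of $\mathcal F_q^=$ with a match are edge rules. All nodes start with the same vector. By induction on $j$, the vector of $a_i$ after $j$ layers is the same in both encodings whenever $i+j<D$. An HRGCN with fewer than $D$ layers therefore gives the same output at $a_0$ on both KGs, and does not capture $g_q$. ∎

## References

1. Barceló, P., Kostylev, E.V., Monet, M., Pérez, J., Reutter, J., Silva, J.P.: The logical expressiveness of graph neural networks. In: ICLR (2020)
2. Barceló, P., Geerts, F., Reutter, J., Ryschkov, M.: Graph neural networks with local graph parameters. In: NeurIPS (2021)
3. Chandra, A.K., Merlin, P.M.: Optimal implementation of conjunctive queries in relational data bases. In: STOC (1977)
4. Cucumides, T., et al.: A neuro-symbolic framework for answering graph pattern queries in knowledge graphs. arXiv:2310.04598
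5. Lovász, L.: Large Networks and Graph Limits. American Mathematical Society (2012)
6. Maehara, T., NT, H.: Deep homomorphism networks. In: NeurIPS (2024)
7. Neuen, D., Seppelt, T.: Distinguishing graphs by counting homomorphisms from sparse graphs. arXiv:2601.18602 (2026)
8. Olejniczak, K., et al.: One model, any conjunctive query: graph neural networks for answering queries over incomplete knowledge graphs. arXiv:2409.13959
9. Pflueger, M., Tena Cucala, D.J., Kostylev, E.V.: GNNQ: a neuro-symbolic approach to query answering over incomplete knowledge graphs. In: ISWC (2022)
10. Sagiv, Y., Yannakakis, M.: Equivalences among relational expressions with the union and difference operators. J. ACM **27**(4) (1980)
11. Sleator, D.D., Tarjan, R.E.: A data structure for dynamic trees. J. Comput. Syst. Sci. **26**(3) (1983)
12. Soeteman, A., ten Cate, B., Funk, M., Kimelfeld, B., Lutz, C., Schönherr, M.: Neuro-relational programs: unifying queries and neural computation over structured data. arXiv:2606.11946 (2026)
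13. ten Cate, B., Funk, M., Kimelfeld, B., Lutz, C., Schönherr, M., Soeteman, A.: Expressive power of deep homomorphism networks over relational databases. arXiv:2605.22852 (2026)
14. ten Cate, B., Dalmau, V., Kolaitis, P.G., Wu, W.-L.: When do homomorphism counts help in query algorithms? In: ICDT (2024)
15. Wałęga, P.A., Cuenca Grau, B.: Structural preservation and the logical expressiveness of graph neural networks. arXiv:2606.17882 (2026)
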